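# Rewinding Gradient Descent Is Quadratically Harder than Running It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewind-to-Delete (R2D), due to Mu and Klabjan, removes data from a model by returning to the iterate saved $K$ steps before the end of training and redoing those steps on the retained data. It is a black-box method because a missing checkpoint can be reconstructed by inverting gradient descent. We determine the cost of this reconstruction up to absolute constants. For a step size proportional to the inverse smoothness, undoing $K$ steps takes $\Theta(K^2)$ queries, even to constant accuracy. The lower bound holds for randomized algorithms that see all derivatives, and already for strongly convex losses of condition number two in the plane. If the initialization is also known and training lasted $T\ge 2K$ steps, the cost is $\Theta(\min\{T,K^2\})$. No other unlearning method avoids this cost: certified unlearning from the final weights alone takes $\Theta(T^2)$ queries, against $T$ for the original training, unless the noise is as large as the length of the training trajectory. Finally, in dimension $O(K)$, the quadratic cost persists for gradient and Hessian-vector queries on losses with bounded derivatives of every order.

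## 1 Introduction

A certified unlearning algorithm receives a trained model and a deletion request, and must return a model that is statistically indistinguishable from one retrained without the deleted data [3]. It is useful only if it is cheaper than retraining. Many deployed models were trained with no plan for deletion, so there is particular interest in *black-box* algorithms, which need nothing to have been saved during training.

Mu and Klabjan [1] gave the first first-order black-box algorithm for smooth nonconvex losses. Given gradient descent iterates $\theta_0,\dots,\theta_T$, their R2D algorithm restarts from $\theta_{T-K}$, takes $K$ steps on the retained data, and adds Gaussian noise. If $\theta_{T-K}$ was not saved, they recover it from $\theta_T$ by solving $K$ strongly convex proximal problems, one per step. Their analysis treats these solves as exact, and their experiments show errors that accumulate as $K$ grows. This leaves open how much the black-box property costs.

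Each backward step can multiply the current error by a constant. A stepwise method therefore needs about $K$ digits per step, or about $K^2$ gradients in total. However, an algorithm need not proceed step by step. It can run forward from guesses, solve for the whole trajectory at once, or reuse curvature information. Such ideas bring the cost down to $O(K)$ for quadratic losses and to $O(K\log K)$ in one dimension, although the backward dynamics are just as unstable in both cases (Lemma 2.4).

We show that no such improvement is possible in general (Table 1). In the worst case, reconstructing a checkpoint beats recomputing it from the initialization only for $K=O(\sqrt T)$.

**Table 1.** Query complexity for fixed $\eta L$ and fixed small accuracy.

| Task | Given | Losses | Queries |
|---|---|---|---|
| Rewind | $\theta_T$ | Quadratic | $O(K)$ |
| Rewind | $\theta_T$ | Smooth, $d=1$ | $O(K\log K)$ |
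| Rewind | $\theta_T$ | Smooth, even strongly convex, $d\ge2$ | $\Theta(K^2)$ |
| Rewind, $T\ge 2K$ | $\theta_0,\theta_T$ | Smooth, even strongly convex, $d\ge2$ | $\Theta(\min\{T,K^2\})$ |
| Rewind | $\theta_T$ | All derivatives bounded, some $d=O(K)$ | $\Theta(K^2)$ |
| Unlearn (Corollary 3.3) | $\theta_T$ | Smooth, $d\ge2$ | $\Theta(T^2)$ |

This paper makes three contributions.

- We characterize the query complexity of reversing gradient descent, including its dependence on the step size and the accuracy.
- We extend the lower bound to every certified unlearning algorithm, whether or not it rewinds. On our instances, one stored checkpoint reduces the cost from $\Omega(K^2)$ to $K$.
- We show that bounds on higher derivatives do not help first-order or Hessian-free methods.

### 1.1 Related Work

**Certified unlearning.** R2D [1] builds on Descent-to-Delete [4] and was extended to stochastic gradients in [2]. Existing lower bounds concern optimization time and excess risk for strongly convex losses [5, 6], or storage [7]. Radić, Singhal and Sanyal [8] show that the trained model and the forget set may fail to determine the retrained model. In our setting the unlearner has all the data, and the final weights determine the entire trajectory. The obstacle is the number of queries, and it exceeds the cost of training.

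**Reversing iterations.** Maclaurin, Duvenaud and Adams [9] reverse gradient descent with momentum, whose inverse step is explicit. For plain gradient descent the inverse step is implicit. Our upper bound uses the fixed-point iteration that Behrmann et al. [10] apply to residual networks, and we claim no novelty for it. We know of no earlier superlinear lower bound for reversing gradient descent.

**Oracle lower bounds.** One backward step is a strongly convex problem, for which bounds logarithmic in the accuracy are classical [11]. Randomized versions for quadratics appear in [12, 13]. Bounds for one step do not simply add up over $K$ steps, as Lemma 2.4 shows.

Our proofs borrow several ideas. Combinatorial problems were embedded in planar landscapes in [16, 17]. Triangular maps that are evaluated in one pass but inverted one coordinate at a time are familiar from autoregressive flows [18]. Writing a rotation as a product of positive definite matrices goes back to Ballantine [19]. Theorem 3.4 uses the hidden random matrix method of [14, 15].

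## 2 Algorithm

We use the setting of [1]. A dataset $\mathcal D$ of $n$ samples has loss $f=f_{\mathcal D}=\frac1n\sum_{z\in\mathcal D}f_z$ on $\mathbb R^d$. The learning algorithm $A$ starts at $\theta_0$, computes
$$\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t),\qquad 0\le t<T,$$
and releases $\theta_T+\mathcal N(0,\sigma^2I)$. A request $Z\subset\mathcal D$ has $m$ samples. We write $\theta'_t$ for the iterates on $\mathcal D'=\mathcal D\setminus Z$ from the same $\theta_0$.

**Definition 2.1** [1, 3]. An unlearning algorithm is *$(\epsilon,\delta)$-certified* on $(\mathcal D,Z,\theta_0)$ if its output $U$ satisfies $\mathbb P[U\in S]\le e^\epsilon\,\mathbb P[A(\mathcal D')\in S]+\delta$ for all measurable $S$, and the same holds with $U$ and $A(\mathcal D')$ exchanged.

**Definition 2.2.** An instance of *rewinding* is a function $f$ with $L$-Lipschitz gradient and a point $\theta_0$ such that $\|\nabla f(\theta_t)\|\le G$ for $T-K\le t\le T$. An algorithm knows $\eta,L,G,T,K$ and an accuracy $\rho\in(0,1]$, and receives the exact $\theta_T$. With probability at least $2/3$, it must output $\hat\theta$ such that
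$$\|\hat\theta-\theta_{T-K}\|\le\rho\,\eta G .$$
The algorithm is *informed* if it also receives $\theta_0$.

Accuracy is thus measured in step lengths. A *local query* returns the value and all derivatives of $f$ at a point. In unlearning problems it returns them for all $n$ sample losses, so it counts as one pass over the data. Algorithms may be adaptive and randomized, computation between queries is free, and cost means the worst-case number of queries. Throughout,
$$a=\eta L\in(0,3/4],\qquad \lambda=\log\frac1a,\qquad \Lambda=aK+\log\frac1\rho,\qquad Q=\frac{K\Lambda}{\lambda}.$$
This range of $a$ includes every step size allowed in [1] when $m\le n/3$.

Algorithm 1 implements the proximal steps of [1] with finitely many gradients.

> **Algorithm 1: Rewinding by fixed-point iteration**
>
> 1. Set $y_0=\theta_T$ and $N=1+\lceil2\Lambda/\lambda\rceil$.
> 2. For $j=1,\dots,K$: start at $x=y_{j-1}$, repeat $x\leftarrow y_{j-1}+\eta\nabla f(x)$ a total of $N$ times, and set $y_j=x$.
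> 3. Return $y_K$.

**Lemma 2.3.** *Algorithm 1 solves rewinding with at most $2K+2Q$ gradient queries.*

Two special cases can be solved much faster.

**Lemma 2.4.** *If $d=1$, then $K\lceil\log_2(K/\rho)\rceil$ gradient queries suffice. If $f$ is quadratic and $a$ is fixed, then $O(K+\log(1/\rho))$ suffice in any dimension.*

## 3 Analyses

**Appendix A contains every proof.** The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

**Theorem 3.1.** *Let $d\ge2$, $C\le K\le T$, $\rho\le10^{-4}$ and $\Lambda\ge C\lambda$.*

1. *Every rewinding algorithm makes at least $cQ$ local queries.*
2. *If $T\ge2K$, every informed rewinding algorithm makes at least $c\min\{T-K,Q\}$ local queries.*

*Both bounds hold on each of the following classes of $C^\infty$ functions:*

- *(a) $\|\nabla^2f\|\le L$ and $\|\nabla f\|<G$ everywhere;*
- *(b) $\frac L3I\preceq\nabla^2f\preceq\frac{2L}3I$ everywhere.*

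Both bounds are tight. Lemma 2.3 gives $O(Q)$, and an informed algorithm can instead rerun the first $T-K$ steps. In terms of the original parameters, the complexity of rewinding is
$$\Theta\!\left(\frac{\eta LK^2+K\log(1/\rho)}{\log(1/(\eta L))}\right).$$
Class (a) is the class studied in [1]. Class (b) shows that neither the Polyak–Łojasiewicz condition, also considered there, nor strong convexity helps.

The proof stores a word of $D\asymp\Lambda/\lambda$ digits in the position of the iterate, one digit per spatial scale. Three gradient steps apply a *lock*, which changes each digit by a secret bit that depends on the coarser digits. A lock is evaluated forward with three queries, but a query made to invert it uncovers at most two more of the relevant bits on average. We chain $\Theta(K)$ independent locks, and use further steps to make the parity of the finest digit visible in the checkpoint.

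An unlearning algorithm is not obliged to reconstruct anything. The next theorem shows that this freedom does not help.

**Theorem 3.2.** *Let $d\ge 2$, $1\le m<n$, $K\le T$ and $aK\ge C\log\frac{n}{ma}$. Let $\epsilon\ge0$, $\delta\le1/4$ and*
$$0\le\sigma\le\frac{\eta GK}{2500\sqrt{1+\epsilon}} .$$
*There is a finite family of instances $(\mathcal D,Z,\theta_0)$, with all sample losses in class (a), that has the following properties.*

1. *R2D with the stored checkpoint $\theta_{T-K}$ unlearns exactly, using $K$ gradients.*
2. *Every algorithm that is given $\theta_T$ and the indices of $Z$, and is $(\epsilon,\delta)$-certified on the family, makes at least $c\,aK^2/\lambda$ local queries.*
3. *If $T\ge2K$ and the algorithm is also given $\theta_0$, it still makes at least $c\min\{T-K,\ aK^2/\lambda\}$ local queries.*

The theorem covers a single deletion and arbitrarily large privacy budgets. The case $K=T$ is of special interest. There, R2D with exact proximal steps is certified at every noise level and for every $\theta_0$, without being told $\theta_0$. The next result gives the cost of that guarantee.

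**Corollary 3.3.** *Fix $a$, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Let $d\ge2$ and $aT\ge C\log\frac n{ma}$. Consider algorithms that receive no iterate other than $\theta_T$ and are $(\epsilon,\delta)$-certified for every $\theta_0$ and all sample losses in class (a). Their optimal query complexity is*
$$\Theta(T^2)\quad\text{if }\ e^{-T}\le\frac{\sigma}{\eta G}\le cT,\qquad\qquad 0\quad\text{if }\ \frac\sigma{\eta G}\ge\frac{2T\sqrt{2\log(1.25/\delta)}}{\epsilon}.$$

In this regime, adding noise saves at most a constant factor in computation until the noise is comparable to $\eta GT$, the farthest that training can travel.

The planar losses behind these results have structure at exponentially small scales. For methods that do not form Hessians, this roughness can be traded for dimension.

**Theorem 3.4.** *Let $K,T,\rho,\Lambda$ be as in Theorem 3.1, and let $d=\lceil10\Lambda\rceil+1$. Every rewinding algorithm that uses values, gradients and Hessian-vector products makes at least $cQ$ queries. This holds on functions in class (a) that also satisfy*
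$$\|\nabla^pf\|\le C_p\,L\,(\eta G)^{2-p}\qquad\text{for all }p\ge3,$$
*where $C_p$ depends only on $p$.*

## 4 Conclusion

The checkpoint reconstruction of Mu and Klabjan, implemented by fixed-point iteration, is optimal up to a constant factor. Its worst-case cost is nevertheless quadratic in the number of steps undone, and no certified unlearning algorithm that starts from the final weights avoids that cost. The stored-checkpoint and black-box versions of R2D therefore have different complexities, even though they compute the same model.

## A Proofs

Replacing $f$ by $x\mapsto f(\eta Gx)/(\eta G^2)$, we assume $\eta=G=1$ and $L=a$. Note that $\lambda\ge\log(4/3)$. We write $B(x,R)$ for an open ball.

### A.1 Proofs of Lemmas 2.3 and 2.4

*Lemma 2.3.* Let $e_j=\|y_j-\theta_{T-j}\|$. We have $\theta_{T-j}=\theta_{T-j+1}+\nabla f(\theta_{T-j})$, so an inner iteration turns an error $e$ into at most $e_{j-1}+ae$. The initial error is at most $e_{j-1}+1$. Hence
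$$e_j\le \frac{e_{j-1}}{1-a}+a^N,\qquad\text{and so}\qquad e_K\le a^{N-1}(1-a)^{-K}\le e^{-2\Lambda}e^{2aK}\le\rho .$$
The cost is $KN\le2K+2Q$. ∎

*Lemma 2.4.* If $d=1$, the map $x\mapsto x-f'(x)$ is strictly increasing. Running $K$ steps from a guess therefore reveals on which side of $\theta_{T-K}$ the guess lies. Bisection on $[\theta_T-K,\theta_T+K]$ gives the claim.

If $f$ is quadratic with Hessian $H$, then $\theta_{T-K}=\theta_T+\sum_{j=1}^K(I-H)^{-j}\nabla f(\theta_T)$. Write $\sum_{j=1}^K(1-x)^{-j}=\sum_i\alpha_ix^i$, where $\alpha_i\ge0$. Truncating at degree $N$ costs $N+1$ gradients and has error at most
$$\sum_{i>N}\alpha_ia^i\le a^{N/2}K(1-\sqrt a)^{-K}.$$
This is at most $\rho$ for some $N=O(K+\log(1/\rho))$. ∎

### A.2 Proof of Theorem 3.1

It suffices to treat $d=2$. Extra coordinates start at zero, and we extend the function constantly in class (a) or by $\frac a4\|\cdot\|^2$ in class (b).

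#### A.2.1 Programming gradient descent

A *move* is a map $u\mapsto u+\nabla\phi(u)$ whose *potential* $\phi$ is $C^\infty$, vanishes outside $B(0,50)$, and satisfies $\|\nabla^2\phi\|\le a/6$. A move is a diffeomorphism that preserves $B(0,50)$, and $\|\nabla\phi\|\le50a/6$. Put $s=1/250$.

**Lemma A.1.** *Let $\phi_0,\dots,\phi_{T-1}$ be potentials of moves. In each of the classes (a) and (b) there is a function $f$ with the following property. If $u_0\in B(0,50)$ and $u_{t+1}=u_t+\nabla\phi_t(u_t)$, then $\theta_t=o_t+s_tu_t$ is the trajectory of a rewinding instance for $f$. The points $o_t$ and scales $s_t$ do not depend on the potentials, and $s_{T-K}=s$. A query to $f$ can be answered with at most one query to one potential.*

*Proof.* For class (a), take $o_t=\frac t2e_1$, $s_t=s$ and
$$f(x)=-\frac{x_1}2-\sum_ts^2\phi_t\Big(\frac{x-o_t}{s}\Big).\tag{1}$$
For class (b), take $\pi_t=(1-a/2)^{t-(T-K)}$, $o_t=\pi_te_1/a$, $s_t=s\pi_t$ and
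$$f(x)=\frac a4\|x\|^2-\Big(1-\frac a2\Big)\sum_ts_t^2\phi_t\Big(\frac{x-o_t}{s_t}\Big).$$
In both cases the $t$-th summand vanishes outside the *window* $B(o_t,50s_t)$. Since $\|o_{t+1}-o_t\|=125s_t$, the windows have disjoint projections on the first axis. This proves the claim about queries.

Differentiation shows that a gradient step sends $o_t+s_tu$ to $o_{t+1}+s_{t+1}(u+\nabla\phi_t(u))$ for $u\in B(0,50)$. In (a), $\|\nabla^2f\|\le a/6$ and $\|\nabla f\|\le\frac12+\frac a{30}$. In (b), the eigenvalues of $\nabla^2f$ lie within $a/6$ of $a/2$, and $\|\nabla f(\theta_t)\|\le(\frac12+\frac a{10}+\frac a{30})\pi_t<1$ for $t\ge T-K$. ∎

Fix a smooth function $\chi$ of $\|x\|^2$ that equals $1$ on $B(0,1)$ and $0$ outside $B(0,2)$. For a symmetric matrix $E$ and a vector $v$, define
$$q_{E,R}(x)=\tfrac12x^\top Ex\;\chi(x/R),\qquad l_{v,R}(x)=v^\top x\;\chi(x/R).$$
By scaling, their Hessians have norms $O(\|E\|)$ and $O(\|v\|/R)$.

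Let $c_0\le1/10$ be a constant, and let $M\ge8$ be the least even integer with $\tan(2\pi/M)\le c_0^2a^2$. Set
$$\omega=\frac{2\pi}M,\qquad b=\sqrt{\tan\omega},\qquad r=\frac1{10M^2}.$$
Every potential written down below has Hessian norm $O(b)$, with a constant independent of $c_0$. We fix $c_0$ so that all these norms are at most $a/12$. Then $c_0a/2\le b\le c_0a$, and $\log(1/b)$ and $\log(1/r)$ are $O(\lambda)$.

The inverse of such a move is also a move. Its potential $\phi^*$ is defined by $\phi^*(u+\nabla\phi(u))=-\phi(u)-\frac12\|\nabla\phi(u)\|^2$, and has Hessian $(I+\nabla^2\phi)^{-1}-I$, of norm at most $a/6$. If $\phi$ vanishes outside a ball, so does $\phi^*$.

#### A.2.2 Storing a word in a point

Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta_k=e^{\mathrm i\omega(k+1/4)}$ for $k\in\mathbb Z_M$. For $k\ne k'$ we have $|\zeta_k-\zeta_{k'}|\ge4/M$ and
$$|\operatorname{Re}(\zeta_k-\zeta_{k'})|=2\Big|\sin\frac{\pi(k+k'+1/2)}M\,\sin\frac{\pi(k-k')}M\Big|\ge\frac4{M^2}=40r.\tag{2}$$

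Fix a depth $D\ge1$. The words over $\mathbb Z_M$ of length at most $D$ form a tree. We write $w_{<i}$ for the first $i-1$ letters of $w$. A *layout* assigns to each internal node $v$ a real $2\times2$ matrix $P_v$ such that $\|P_v\|\le2$ and the points $P_v\zeta_k$ are pairwise at least $20r$ apart. A layout defines positions
$$p(\emptyset)=0,\qquad p(vk)=p(v)+r^{|v|}P_v\zeta_k .$$
The *disc* of $v$ is $B(p(v),8r^{|v|})$ and its *core* is $B(p(v),4r^{|v|})$. The discs of the children of $v$ are disjoint and lie in the core of $v$. We write $\bar p$ for the positions in the standard layout $P_v\equiv I$. They satisfy $|\bar p(w)|\le2$.

The next lemma acts on all scales at once, with a Hessian bound that does not depend on $D$.

**Lemma A.2.** *Take a layout, and symmetric matrices $E_v$ of norm at most $2b$ at the internal nodes. Let $v^-$ be the parent of $v$, and set $E_v=0$ at leaves and $E_{\emptyset^-}=0$. Then*
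$$\phi(x)=\sum_{|v|\le D}q_{E_v-E_{v^-},\,4r^{|v|}}\big(x-p(v)\big)\tag{3}$$
*vanishes outside $B(0,8)$ and has Hessian norm $O(b)$. Its move translates the core of each leaf to the position defined by the matrices $(I+E_v)P_v$.*

*Proof.* The term of $v$ vanishes, with all its derivatives, outside the disc of $v$. The discs containing a point $x$ form a path $v^0,\dots,v^i$ from the root, and $x$ lies in the cores of $v^0,\dots,v^{i-1}$. The terms of those nodes are exactly quadratic near $x$, and their Hessians sum to $E_{v^{i-1}}$ (zero if $i=0$). The one remaining term has Hessian norm $O(b)$.

If $x$ is in the core of a leaf $w=v^D$, summation by parts gives
$$\nabla\phi(x)=\sum_{i=0}^{D-1}E_{v^i}\big(p(v^{i+1})-p(v^i)\big)=\sum_{i=0}^{D-1}r^iE_{v^i}P_{v^i}\zeta_{w_{i+1}},$$
which is the required translation. ∎

A *labelling* $\gamma$ assigns a bit to every internal node. For a leaf $w$, put $\gamma[w]=(\gamma(w_{<1}),\dots,\gamma(w_{<D}))$. Words are added coordinatewise modulo $M$.

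**Lemma A.3 (Locks).** *For each labelling $\gamma$ there are three moves, with potentials vanishing outside $B(0,8)$, whose composition sends $\bar p(w-\gamma[w])$ to $\bar p(w)$ for every leaf $w$. A local query to any of the three can be answered by a walk down from the root that reads the label of each internal node it visits. The walk has the following property.*

*(W) Given the query and the labels of the strict ancestors of a visited node $v$, each child of $v$ is entered for at most one of the two values of $\gamma(v)$.*

*Proof.* The symmetric linear maps of the plane are those of the form $z\mapsto\alpha z+\kappa\bar z$ with $\alpha$ real. Let $Rz=e^{\mathrm i\omega}z$, $S_1z=z+b\bar z$ and $S_2z=z+\mathrm ib\bar z$. Put
$$P^{(1)}=R^{-1},\qquad P^{(2)}=S_1R^{-1},\qquad P^{(3)}=S_2S_1R^{-1}.$$
We have $S_2S_1z=(1+\mathrm ib^2)z+b(1+\mathrm i)\bar z$ and $1+\mathrm ib^2=\sqrt{1+b^4}\,e^{\mathrm i\omega}$. Therefore
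$$P^{(3)}z=\sqrt{1+b^4}\,z+b(1+\mathrm i)e^{\mathrm i\omega}\bar z .$$
So $S_3=(P^{(3)})^{-1}$ is symmetric, and $\|S_\ell-I\|\le2b$ for $\ell=1,2,3$. Each $P^{(\ell)}$ has singular values in $[1/2,2]$ and may therefore appear in a layout.

For the $\ell$-th move, apply Lemma A.2 with
$$(P_v,E_v)=\begin{cases}(I,\,0)&\text{if }\gamma(v)=0,\\ (P^{(\ell)},\,S_\ell-I)&\text{if }\gamma(v)=1.\end{cases}$$
Each move produces the layout of the next one, and the third produces the standard layout. In the first layout, the leaf $w$ is at $\bar p(w-\gamma[w])$. This proves the first claim.

To answer a query at $x$, start at the root, read the label of the current node, and enter the child whose disc contains $x$, if there is one. The labels read determine every term of (3) that contributes at $x$.

It remains to check (W). For $|z|=1$, the distance $|P^{(\ell)}z-z|$ is at least $2\sin(\omega/2)$, $b-\omega$ and $\sqrt2b-b^4/2$ for $\ell=1,2,3$ respectively. Since $\omega\le b^2$, each of these is at least $4/M>16r$. Hence the two possible discs of a given child are disjoint. ∎

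**Lemma A.4 (Magnifier).** *There is a fixed composition $\mathcal M$ of $O(D\lambda/a)$ moves, with potentials vanishing outside $B(0,8)$, such that for every leaf $w$ the point $u=\mathcal M(\bar p(w))$ satisfies*
$$|u_1|\le2,\qquad \tfrac13\le(-1)^{w_D}u_2\le\tfrac32 .$$

*Proof.* The sign $(-1)^{w_D}$ is well defined because $M$ is even. First use the potential $\sum_w(-1)^{w_D}\,l_{br^De_2,\,4r^D}(x-\bar p(w))$. Its terms have disjoint supports. It displaces $\bar p(w)$ vertically by $(-1)^{w_D}br^D$, which keeps the point in its core.

Next apply Lemma A.2 with $E_v=\operatorname{diag}(0,-b)$, a total of $k=\lceil b^{-1}\log(4/(br^D))\rceil$ times. The matrices $\operatorname{diag}(1,(1-b)^j)$ form layouts by (2). The height of the point becomes
$$(-1)^{w_D}br^D+(1-b)^k\operatorname{Im}\bar p(w),$$
and the second term has absolute value at most $br^D/2$.

Finally, let $k'$ be the largest integer with $(1+b)^{k'}br^D\le1$, and use the potential $q_{\operatorname{diag}(0,b),4}$ a total of $k'$ times. The point stays in $B(0,3)$, where each such move multiplies the height by $1+b$. The final height has sign $(-1)^{w_D}$ and absolute value in $[\frac1{2(1+b)},\frac32]$. Both $k$ and $k'$ are $O(D\lambda/a)$. ∎

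#### A.2.3 The cost of opening many locks

Let $\Gamma=(\gamma_1,\dots,\gamma_J)$ be independent uniformly random labellings. Define
$$w^J=0,\qquad w^{j-1}=w^j-\gamma_j[w^j],\qquad X=(-1)^{w^0_D}.$$
Applied in order, the corresponding locks send $\bar p(w^0)$ to $\bar p(0)$.

To hide the initialization we also use *shifts*. A shift is a lock whose labels depend only on depth, so it adds a fixed vector $\beta\in\{0,1\}^D$ to the word. Take uniform $\beta_1,\dots,\beta_{J'}$, independent of each other and of $\Gamma$, and put $w^{\rm in}=w^0-\sum_j\beta_j$.

**Lemma A.5.** *An algorithm that makes $N\le JD/20$ local queries to these moves guesses $X$ with probability at most $0.55$. If $J'\ge100JD$ and the algorithm is also given $w^{\rm in}$, the probability is at most $5/8$.*

*Proof. Without $w^{\rm in}$.* The shifts are independent of $\Gamma$, so we fix them along with the algorithm's coins. We show the algorithm every label that the walks read. Call the $D$ labels $\gamma_j(w^j_{<i})$ the *critical* labels of lock $j$.

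Condition on all labellings other than $\gamma_j$, which fixes $w^j$. When a walk reads a critical label of lock $j$ for the first time, that label is uniform given the past. By (W), the walk then stops or leaves the path to $w^j$ with probability at least $1/2$, and it cannot return to that path. So a query to lock $j$ reads at most two new critical labels in expectation. Summing over $j$, the expected number of critical labels read is at most $2N$. By Markov's inequality, all $JD$ are read with probability at most $1/10$.

Walks start at the root. So if some critical label is unread, then some label $\gamma_j(w^j_{<D})$ is unread. Now condition on the transcript and on all labels of words shorter than $D-1$. This fixes every $w^j_{<D}$, and the unread labels of words of length $D-1$ remain independent and uniform. Since $X=(-1)^{\sum_j\gamma_j(w^j_{<D})}$, the sign $X$ is then uniform. The success probability is at most $\frac12+\frac1{20}$.

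*With $w^{\rm in}$.* The word $w^j$ depends only on $\gamma_{j+1},\dots,\gamma_J$, so the vectors $\gamma_j[w^j]$ are independent and uniform in $\{0,1\}^D$. Let $Y\in\mathbb Z^D$ be their sum. We give the algorithm the integer vector $\Sigma=Y+\sum_j\beta_j$, which determines $w^{\rm in}=-\Sigma \bmod M$. A query to a shift reveals its whole vector.

Given $(\Gamma,\Sigma)$, the $\beta_j$ are exchangeable. The success probability is therefore unchanged if the $i$-th distinct shift queried is answered with $\beta_i$. The algorithm can then be simulated from the locks, the vectors $\beta_1,\dots,\beta_N$, and
$$\Sigma'=Y+\sum_{j>N}\beta_j .$$
The vectors $\beta_1,\dots,\beta_N$ are independent of $(\Gamma,\Sigma')$.

Let $\mathsf H_k$ be the entropy, in nats, of a sum of $k$ fair bits with average $\bar B$. Then $\mathsf H_k-\mathsf H_{k-1}$ is the mutual information between one bit and the sum, so
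$$\mathsf H_k-\mathsf H_{k-1}=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\bar B)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\operatorname{Var}\bar B=\frac1k .$$
It follows that
$$I(\Gamma;\Sigma')=D\,(\mathsf H_{J'-N+J}-\mathsf H_{J'-N})\le\frac{JD}{J'-N}\le\frac1{99}.$$
By Pinsker's inequality, replacing $\Sigma'$ with an independent copy changes the success probability by at most $\sqrt{1/198}<0.072$. After this replacement the first part applies, and $0.55+0.072<5/8$. ∎

#### A.2.4 Completing the proof

Let $J=\lfloor K/1000\rfloor$ and $D_*=\lfloor c_1\Lambda/\lambda\rfloor$, where $c_1$ is a small constant. Both are positive when $C$ is large. For part 1, take $D=D_*$. For part 2, take
$$J'=\Big\lfloor\frac{T-K}{10}\Big\rfloor\ge100J,\qquad D=\min\Big\{D_*,\Big\lfloor\frac{J'}{100J}\Big\rfloor\Big\}.$$
Then $JD=\Omega(Q)$ in part 1. In part 2, $JD=\Omega(\min\{T-K,Q\})$ and $J'\ge100JD$.

We choose a point $u^*$ such that any estimate within $250\rho$ of it reveals $X$.

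- If $aK\ge\Lambda/2$, then for small $c_1$ the magnifier has at most $K/10$ moves. Put $u^*=\mathcal M(\bar p(w^0))$. Since $250\rho<1/3$, the height of the estimate has sign $X$.
- Otherwise $\rho\le e^{-\Lambda/2}$. We replace $\mathcal M$ by the empty composition and put $u^*=\bar p(w^0)$. For small $c_1$ and large $C$, we have $r^D\ge e^{-\Lambda/4}\ge250\rho$. So the estimate lies in the disc of $w^0$ and identifies that leaf.

The last $K$ moves are $\mathcal M^{-1}$, then the $J$ locks, then identity moves. They take $u^*$ to $\bar p(0)$, so $\theta_T$ is the same for all instances. In part 1, the first $T-K$ moves are identities and $u_0=u^*$. In part 2, they are identities, then the $J'$ shifts, then $\mathcal M$, and $u_0=\bar p(w^{\rm in})$. These fit because $3J'+K/10\le T-K$.

In both cases $u_{T-K}=u^*$. Embed the moves by Lemma A.1. A rewinding algorithm finds $u^*$ to within $\rho/s=250\rho$ with probability at least $2/3>5/8$. By Lemma A.5, it makes more than $JD/20$ queries. ∎

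### A.3 Proof of Theorem 3.2

Take the constructions of Section A.2.4 with $\rho=10^{-4}$ and the embedding (1). For large $C$, the hypothesis implies the conditions of Theorem 3.1 and $aK\ge\Lambda/2$. So the magnifier is present and $Q\ge aK^2/\lambda$. We modify the construction for part 1 and, if $T\ge2K$, the one for part 2. The family consists of all the resulting instances.

**A switch.** Let $k$ be the least integer with $(1+b)^k\ge10n/(mb)$. By hypothesis, $2k+1\le K/10$. Immediately after time $T-K$, insert the following moves, and remove the same number of final identity moves:

1. $k$ contractions, with potential $q_{-\frac b{1+b}I,\,25}$;
2. one move with potential $\alpha\,l_{v,25}$, where $v=\frac{10n}m(1+b)^{-k}e_2$ and $\alpha\in[-1,1]$ is a parameter;
3. $k$ expansions, with potential $q_{bI,25}$.

Note that $\|v\|\le b$. If $\alpha=0$, the switch returns $u^*$ to itself. If $\alpha=m/n$, it sends $u^*$ to $u^*+10e_2$.

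**A ridge.** Choose a smooth function $V$ that vanishes on $(-\infty,0]$ and satisfies
$$0\le V'\le1,\qquad0\le V''\le b,\qquad V'(y)\ge\min\{by/2,1\}\ \text{ for }y\ge1/3.$$
For example, let $V'$ be $\min\{b(y-\frac1{12})_+,1\}$ mollified with a kernel supported in $[-\frac1{12},\frac1{12}]$.

Add $-s^2V(x_2/s-10)$ to (1). In window coordinates, this adds $V(u_2-10)$ to every potential. We cancel it during the expansions by subtracting $V(u_2-10)\chi(u/25)$ from their potentials. This correction has Hessian norm $O(b)$, because $V$, $V'$ and $V''$ are $O(b)$ on the relevant bounded range.

Call the resulting function $f_\alpha$. It is affine in $\alpha$. It lies in class (a), since $\|\nabla^2f_\alpha\|\le a/6+b$ and $\|\nabla f_\alpha\|\le\frac12+\frac a{30}+s$.

**The dataset.** Give each retained sample the loss $f_{m/n}$ and each deleted sample the loss $f_{m/n-1}$. Then $f_{\mathcal D}=f_0$ and $f_{\mathcal D'}=f_{m/n}$. The two trajectories agree up to time $T-K$, so R2D from the stored checkpoint reproduces $\theta'_T$. This proves claim 1.

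In window coordinates, the full-data trajectory stays in $B(0,8)$ and never meets the ridge. So $\theta_T$ is still the same for all labellings. The switch and the ridge do not depend on the labels. Hence a query to all sample losses needs at most one query to a lock or shift.

**The retrained model reveals $X$.** The retained-data trajectory leaves the switch with $|u_1|\le2$ and $u_2\ge8.5$. All later potentials vanish outside $B(0,8)$, and the windows have disjoint horizontal projections. From then on, $u_1$ is therefore constant, and $y=u_2-10$ evolves by $y\leftarrow y+V'(y)$.

If $X=-1$, then $y$ is negative and never changes. If $X=1$, then $y\ge1/3$, and $y$ grows by a factor of at least $1+b/2$ per step until it reaches $2/b$. This takes $O(\lambda/a)\le K/10$ steps, after which $y$ grows by $1$ per step. So $y\ge K/2$ at time $T$.

The second coordinate of $\theta'_T$ is thus at most $10s$ if $X=-1$, and at least $10s+K/500$ if $X=1$. Guess $X$ by comparing a model's second coordinate with $10s+K/1000$. On $A(\mathcal D')$, the Gaussian tail bound shows that this guess is wrong with probability at most $e^{-3(1+\epsilon)}$. On the output of a certified algorithm, it is wrong with probability at most
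$$e^\epsilon e^{-3(1+\epsilon)}+\delta<1/3 .$$
By Lemma A.5, the algorithm makes more than $JD/20$ queries. This proves claims 2 and 3. ∎

#### A.3.1 Proof of Corollary 3.3

The lower bound is Theorem 3.2 with $K=T$. For the upper bounds we use the Gaussian mechanism [20, Theorem A.1]: for $\epsilon\in(0,1)$, the laws $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ are $(\epsilon,\delta)$-indistinguishable whenever
$$\|x-x'\|\le\Delta:=\frac{\sigma\epsilon}{\sqrt{2\log(1.25/\delta)}}.$$

Run Algorithm 1 with $K=T$ and $\rho=\min\{1,\Delta(1+a)^{-T}\}$, take $T$ steps on $\mathcal D'$, and add noise. A gradient step is $(1+a)$-Lipschitz, so the mean of the output is within $\Delta$ of $\theta_T'$. If $\sigma\ge e^{-T}$, then $\Lambda=O(T)$ and the cost is $O(T^2)$.

Finally, $\|\theta_T-\theta'_T\|\le2T$. If $\Delta\ge2T$, adding noise to $\theta_T$ is certified and needs no queries. ∎

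### A.4 Proof of Theorem 3.4

Keep $b$ and $c_0$ from Section A.2.1, and let $c_2$ be a small constant. Set
$$k=\lceil10\Lambda\rceil,\quad J=\lfloor c_2K\rfloor,\quad D=\lfloor c_2\Lambda/\lambda\rfloor,\quad\bar\rho=10^4\rho,\quad\tau=\frac{\bar\rho}{b(1+b)^{\lfloor K/2\rfloor}},$$
$$\Delta=e^{-3bJ}(b/80)^D,\qquad t_0=\frac b{100k}.$$
For large $C$, we have $c_0\Lambda/10\le\log(1/\tau)\le\Lambda$. Also $\log K\le\lambda+\log\Lambda$ and $\log(8/(\Delta^2t_0))=O(c_2\Lambda+\lambda+\log\Lambda)$. Choosing $c_2$ small and then $C$ large gives
$$J,D\ge1,\qquad JD\le e^\Lambda,\qquad 4D\le k,\qquad\tau\le\Delta^2t_0/8.\tag{4}$$

**Random matrices.** Let $W_1,\dots,W_J$ be independent $k\times k$ matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $\nu^2=b^2/(16k)$ and diagonal variance $2\nu^2$. We use two standard facts.

- We have $\mathbb P[\|W_j\|>2\nu\sqrt k+t]\le2e^{-t^2/(4\nu^2)}$ [21, Theorem II.11]. So the event $\mathcal E$ that all $\|W_j\|\le b$ has probability at least $1-2Je^{-k}$.
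- Condition on the transcript of adaptive matrix-vector queries. The compressions of the $W_j$ to the orthogonal complements of their queried subspaces are then independent GOE matrices with the same variances (see [14]). Indeed, $(W_1,\dots,W_J)$ is an isotropic Gaussian vector for the Frobenius inner product, and these compressions form its component orthogonal to the measurements made.

**The instance.** Fix a unit vector $e\in\mathbb R^k$. Put $H_j=I+W_j$ and
$$u^*=(1-b)^JH_1^{-1}\cdots H_J^{-1}e,\qquad y=e^\top u^*,\qquad h=\lfloor y/\tau\rfloor .$$
The hard distribution is obtained by conditioning on $\mathcal E$. Use coordinates $(u,z)\in\mathbb R^k\times\mathbb R$. The first $T-K$ moves are identities, and the checkpoint is $(u^*,\bar\rho\,(y/\tau-h))$. The last $K$ moves act on $B(0,4)$ as follows:

1. $\lfloor K/2\rfloor$ times, $(u,z)\mapsto(u,z/(1+b))$;
2. once, the inverse of $(u,z)\mapsto(u+bze,\ z+b(e^\top u-h\tau))$;
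3. for $j=1,\dots,J$, $(u,z)\mapsto(H_ju,z)$;
4. the identity for the remaining steps.

The trajectory passes through $(u^*,b(y-h\tau))$ and $(u^*,0)$, stays in $B(0,2)$, and ends at $((1-b)^Je,0)$ for every instance.

Each map is affine, with a symmetric linear part within $O(b)$ of $I$ and a constant term of size $O(b)$. We take its potential to be the corresponding quadratic polynomial, with no constant term, multiplied by $\chi(\cdot/4)$. The $p$-th derivative of this potential is at most $b$ times a constant depending only on $p$. So (1) satisfies the derivative bounds of the theorem.

Given $h$, each permitted query can be answered with at most two products with one $W_j$. A successful rewind determines $z$ to within $250\rho=\bar\rho/40$, and so locates $y$ in an interval of length $\tau/20$. It therefore suffices to prove the following claim.

*Claim. A deterministic algorithm that is told $h$ and makes fewer than $JD$ products outputs such an interval with probability less than $1/5$, conditionally on $\mathcal E$.*

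For each integer $i$, let *run $i$* be the execution in which the algorithm is told $i$, whatever the true $h$ is, truncated to fewer than $JD$ products. Let $I_i$ be its output interval, and let $\mathcal C_i=[i\tau,(i+1)\tau)$. We analyze a fixed run under the unconditioned Gaussian law.

**Step 1: residuals shrink at most geometrically.** Fix $j$ and condition on the other matrices. Write $H=H_j$ and $y=p^\top H^{-1}q$, where
$$p=H_{j-1}^{-1}\cdots H_1^{-1}e,\qquad q=(1-b)^JH_{j+1}^{-1}\cdots H_J^{-1}e .$$
On $\mathcal E$, both vectors have norm at least $e^{-3bJ}$.

We may assume that the queries to $W_j$ are orthonormal. Suppose that fewer than $D$ have been made, that they span $\mathcal V$, and that the next one is $v$. Considering the angle between the projections of $q$ and $Hv$ on $(H\mathcal V)^\perp$ gives
$$\operatorname{dist}(q,H\mathcal V+\mathbb RHv)\ \ge\ \operatorname{dist}(q,H\mathcal V)\cdot\frac{\operatorname{dist}(Hv,\,H\mathcal V+\mathbb Rq)}{\|Hv\|}.\tag{5}$$
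The space $\mathcal V+\mathbb Rv+H\mathcal V+\mathbb Rq$ is determined before the answer arrives, and its codimension is $\ell\ge k-2D\ge k/2$. The projection of $Hv$ on its orthogonal complement has law $\mathcal N(0,\nu^2I_\ell)$. The Chernoff bound gives
$$\mathbb P[\chi_\ell^2\le\ell/50]\le(e/50)^{\ell/2}\le e^{-k/2}.$$
Outside this event, the projection has norm at least $\nu\sqrt k/10=b/40$, so on $\mathcal E$ the last factor in (5) is at least $b/80$. The same argument applies to $p$.

At the end of the run, let $j$ be the first index with fewer than $D$ queries, and let $\mathcal V$ be the span of those queries. Let $\xi_p$ and $\xi_q$ be the components of $p$ and $q$ orthogonal to $H\mathcal V$. Let $\mathcal G_i$ be the event that both have norm at least $\Delta$. A union bound over the matrices, the queries and the two vectors gives
$$\mathbb P[\mathcal E\setminus\mathcal G_i]\le2JDe^{-k/2}.\tag{6}$$

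**Step 2: one unobserved entry controls $y$.** Let $\Pi$ be the projection on $\mathcal V^\perp$. Choose a unit vector $v\in\mathcal V^\perp$ with $|v^\top\xi|\ge\|\Pi\xi\|/\sqrt2$ for both $\xi=\xi_p$ and $\xi=\xi_q$. Bisecting the acute angle between the lines through $\Pi\xi_p$ and $\Pi\xi_q$ achieves this. The choice depends only on the transcript and the other matrices.

For $x\in\mathcal V$ we have $x^\top\xi=-x^\top W_j\xi$. So on $\mathcal E$, $\|\Pi\xi\|\ge\sqrt{1-b^2}\,\|\xi\|$. Since $H^{-1}(q-\xi_q)\in\mathcal V$, on $\mathcal E$ we obtain
$$|v^\top H^{-1}q|=|v^\top H^{-1}\xi_q|\ge\Big(\sqrt{\tfrac{1-b^2}2}-\tfrac b{1-b}\Big)\|\xi_q\|\ge\tfrac12\|\xi_q\|,\tag{7}$$
and likewise for $p$.

Let $g=v^\top W_jv$. Let $\mathcal F$ be generated by the transcript, the other matrices, and $W_j-gvv^\top$. Given $\mathcal F$, the interval $I_i$ and the event $\mathcal G_i$ are fixed, $g$ has density proportional to $e^{-4kg^2/b^2}$, and $y=y(g)$ is a function of $g$.

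Suppose that $\mathcal G_i$ holds and that some value $g_0$ gives both $\mathcal E$ and $y(g_0)\in\mathcal C_i$. Evaluate $H$ at $g_0$. The Sherman–Morrison formula gives
$$y(g_0+t)=y(g_0)-\frac{t\kappa}{1+t\,v^\top H^{-1}v},\qquad\kappa=(v^\top H^{-1}p)(v^\top H^{-1}q),$$
and $|\kappa|\ge\Delta^2/4$ by (7). This map is injective, and by (4) the image of $[-t_0,t_0]$ contains $\mathcal C_i$.

On $[-t_0,t_0]$, the derivative of the map varies by a factor of at most $1.01$. Since $|g_0|\le b$, the density of $g$ varies there by a factor of at most $e^{0.24}$. Hence the conditional density of $y$ varies by a factor of less than $2$ on $\mathcal C_i$. As $I_i$ has length $\tau/20$,
$$\mathbb P[\mathcal E,\ \mathcal G_i,\ y\in I_i\cap\mathcal C_i\mid\mathcal F]\le\tfrac1{10}\,\mathbb P[y\in\mathcal C_i\mid\mathcal F].\tag{8}$$
If $\mathcal G_i$ fails or no such $g_0$ exists, the left side is zero. So (8) always holds.

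**Step 3: summing over runs.** The true execution is run $i$ exactly when $y\in\mathcal C_i$. On $\mathcal E$ we have $|y|\le1$, so at most $2/\tau+2\le4e^\Lambda$ values of $i$ occur. The cells $\mathcal C_i$ are disjoint, so (4), (6) and (8) give
$$\mathbb P[\mathcal E\text{ and success}]\le\frac1{10}+4e^\Lambda\cdot2JDe^{-k/2}\le\frac1{10}+8e^{-3\Lambda}.$$
Dividing by $\mathbb P[\mathcal E]\ge1-2e^{-9\Lambda}$ proves the claim. Rewinding therefore needs at least $JD/2=\Omega(Q)$ queries. ∎

## B Limitations

Our results are worst-case oracle bounds with unoptimized constants, and we report no experiments. They do not rule out cheap reconstruction for particular networks, as observed for moderate $K$ in [1]. Theorem 3.1 also excludes the regime $\Lambda<C\lambda$, where Algorithm 1 already takes $O(K)$ queries.

Theorem 3.2 requires $\eta LK\ge C\log(n/(m\eta L))$. In that regime, the general noise formula of [1] is exponentially large for $K<T$. The exactness of R2D in claim 1 is then a property of our family, whereas for $K=T$ it is the general guarantee of [1].

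The $\Theta(T^2)$ bound concerns certification for every fixed initialization by an algorithm that is not told the initialization. If $\theta_0$ is known, or is counted as part of the learner's randomness with a known distribution, retraining in $T$ steps is available.

Finally, Theorem 3.4 does not cover informed algorithms or queries that return the full Hessian.
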